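# Limits of Linear Flat-Direction Momentum with Exact and Inexact Projections in Power-Law Regression

Claude

*Autonomous unpublished manuscript*

**Abstract.** Flat-direction optimizers split the parameter space into a sharp and a flat subspace and use different momentum on each. Zhu, Fang, Wang and Yuan analyzed one such method, with an exact projection, on Gaussian linear regression with capacity exponent $\nu>1$, source exponent $s>0$ and label noise. We determine how far any linear method of this kind can go in that model. The method may use any number of timescales and any schedule, but its coefficients are fixed without knowing the instance or its dimension. Given $N$ samples, $k$ steps and a fixed projection with operator-norm error at most $\delta$, the best worst-case excess risk is $T^{-s}$ up to powers of $\log N$, where

$$T=\min\Big\{N^{\frac{\nu}{1+s\nu}},\ \ k^4,\ \ N^2k^{(2-4/\nu)_+},\ \ k^2/\delta^2\Big\}.$$

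With one sample per step, $\nu>2$ and small $s$, an exact projection therefore raises $T$ from $k^2$ to $k^{4-4/\nu}$, and no further. A constant projection error removes this gain in the worst case. The upper bound uses logarithmically many momentum buffers.

## 1 Introduction

Training losses typically have a few sharp directions, which restrict the learning rate, and many flat directions, along which progress is slow. Zhu, Fang, Wang and Yuan [1] add a slowly decaying momentum along an estimated flat subspace. They argue that combining two timescales makes the method tolerant of errors in this estimate [1, Section 3.2].

Their theory [1, Section 7] treats power-law regression with an exact projection. For a fixed number of sharp directions and a tuned constant learning rate, it gives risk of order $k^{-s/(s+1)}$ after $k$ single-sample steps. Slow momentum improves the constant in this rate. Projection errors are not analyzed, and better schedules or further timescales might give much more. We ask:

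<p align="center"><b>How much can a flat-direction projection accelerate momentum, and how accurate must it be?</b></p>

We answer this question in the regression model of [1]. We consider all methods whose iterates are predetermined linear combinations of the sharp and flat parts of past gradients. Performance is measured in the worst case over instances and over projections with error at most $\delta$.

- **Lower bounds.** Every such method has risk $\Omega(T^{-s})$ (Theorem 5.2). The main terms are $N^2k^{2-4/\nu}$, caused by sampling noise when $\nu>2$, and $k^2/\delta^2$, caused by projection error.

- **Algorithm design.** A multiscale momentum method with a larger gain on the flat subspace attains $T^{-s}$ up to logarithms (Theorem 5.3). The projection is fixed during training, but need not commute with the Hessian.

- **Finer conditioning.** With $L$ exact spectral bands, one sample per step and $\nu>2$, the exponent $4-4/\nu$ becomes $\nu(1-(1-2/\nu)^L)$. This is again tight up to logarithms (Theorem 5.7).

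### 1.1 Notations

We write $\|v\|_H^2=v^\top Hv$ and $x_+=\max(x,0)$. Matrix norms are operator norms, and $\preceq$ is the semidefinite order. The symbols $\lesssim,\gtrsim,\asymp$ hide constants that depend only on the model parameters $\nu,s,\sigma,c_0$ and the number of bands. The symbol $\widetilde\Theta$ also hides powers of $\log(2N)$.

## 2 Preliminaries and Related Works

**Flat-direction methods.** The closest work is [1]. Amplifying the learning rate along flat directions was proposed earlier in [2]. The numerical analogue is deflation, for which Kahl and Rittich [3] study how the accuracy of the deflated subspace affects conjugate gradients. These works analyze particular algorithms.

**Momentum under power-law spectra.** Call $T$ the *effective time* when the risk is $T^{-s}$. Without a projection, one suitably scaled buffer reaches effective time up to $k^{2-1/\nu}$ on hard tasks [4, 5]. For noiseless labels, Yarotsky's corner algorithms approach the exponent $\min\{2,\nu,2/(s+1/\nu)\}$ [6]. Recent work gives batch-size scaling laws for Polyak and Nesterov momentum [7], lower bounds for heavy ball and accelerated SGD [8], and guarantees for momentum with preconditioning [9]. We know of no earlier matching bounds for the class of methods studied here.

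**Techniques we borrow.** Bounding predetermined methods by Chebyshev polynomials is classical [10, 11], as is the statistical rate [12]. Oracles that reveal information only with small probability appear in [13]. There the noise is designed for the lower bound, whereas we show that ordinary Gaussian sampling has the same effect on linear methods. Sums of momentum buffers come from AggMo [14] and AdEMAMix [15]. Using geometrically spaced timescales to keep the transfer function away from the spectrum follows [6]. Our outer loop is iterated Tikhonov regularization [16].

## 3 Obstacles to Flat-Direction Acceleration: Sampling Noise and Leakage

This section is informal. The proofs are in Appendix A.

Let the Hessian eigenvalues be $\lambda_j\asymp j^{-\nu}$, with the top $r$ declared sharp. On each block, a linear method multiplies the mean error by a polynomial in the eigenvalue. A polynomial of degree $D$ can reduce the error across an eigenvalue ratio of about $D^2$. The sharp block can thus be learned only if $r^\nu\lesssim k^2$. A flat polynomial of degree $D$ then gives effective time $r^\nu D^2$, which is at most of order $k^4$. Two effects reduce the degree that is actually usable.

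**Sampling noise.** The top of the flat block contains about $r$ comparable eigenvalues. In second moment, a single-sample gradient on these directions behaves like a rescaled exact gradient that arrives with probability about $1/r$. Only about $N/r$ such gradients arrive, so $D\lesssim N/r$.

**Leakage.** If a sharp direction is tilted by an angle near $\delta$, it receives a fraction near $\delta^2$ of the flat update. The method must still converge there without knowing the angle. This restricts the growth of the flat polynomial in the complex plane, and forces $D\lesssim k\sqrt{\lambda_r}/\delta$.

## 4 Multiscale Momentum with a Flat-Direction Gain

Let $\widehat Q$ be the supplied flat projection. The method below uses the gain matrix $A=\eta(I+\chi\widehat Q)$ and a weight decay $\mu$ toward an anchor. Within each epoch it approaches a ridge solution that does not depend on $\widehat Q$. An inexact projection therefore affects the speed of convergence but not its target.

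> **Algorithm 1.** Input: $A\succ0$, $\mu>0$, and budgets $N\ge k$.
>
> Put $\Lambda=\lceil\log_2N\rceil$, and let $K=2^\ell$ be the largest power of two with $\lceil s\rceil\Lambda^2K\le k$. Put $n=\Lambda K$, $B=\lfloor N/k\rfloor$, $z=1-1/K$ and $\rho=z^2$. Start from $w=0$.
>
> Run $\lceil s\rceil$ *epochs*. Each sets the anchor $w^{\rm a}=w$ and then runs $\Lambda$ *rounds* of the following form.
>
> 1. Set $w_0=w$ and $m^{(i)}_{-1}=0$ for $1\le i\le\ell$.
> 2. For $0\le t<n$, compute a gradient $g_t$ at $w_t$ on $B$ fresh samples, and set
> $$m_t^{(i)}=(1-2^{-i})\,m_{t-1}^{(i)}+g_t+\mu(w_t-w^{\rm a}),\qquad w_{t+1}=w_t-A\sum_{i=1}^{\ell}m_t^{(i)}.$$
> 3. Set $w=(1-\rho)\sum_{t<n}\rho^tw_t+\rho^nw_n$.
>
> Return $w$.

The algorithm uses at most $k$ steps and $N$ samples. Apart from the projection, it stores $O(\log k)$ vectors.

## 5 Theoretical Analysis

### 5.1 Problem Formulation

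Features are $\phi\sim\mathcal N(0,H)$ with $H=\operatorname{diag}(\lambda_1,\dots,\lambda_d)$ and $\lambda_1\ge\dots\ge\lambda_d>0$. A label is $\langle\phi,w^\star\rangle$ plus independent $\mathcal N(0,\sigma^2)$ noise, where $\sigma>0$ is fixed. We use half the squared error as the loss, so the excess risk is $\mathcal E(w)=\frac12\|w-w^\star\|_H^2$. The following is the power-law assumption of [1], with its constants made explicit.

**Assumption 5.1 (Power-law class).** For fixed $\nu>1$, $s>0$ and $c_0\ge2^\nu$, and all $j\le d$,
$$c_0^{-1}\le j^{\nu}\lambda_j\le c_0,\qquad c_0^{-1}\le j^{1+s\nu}\lambda_j|w_j^\star|^2\le c_0 .$$

A *linear flat-direction method* consists of a rank $r\ge0$, batch sizes $B_0,\dots,B_{k-1}\ge1$ with sum at most $N$, and real coefficients $a_{t,i},b_{t,i}$. These may depend on $N,k,\delta,\nu,s,\sigma,c_0$. They may not depend on $d$, $H$, $w^\star$, the supplied projection or the data.

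Let $P$ project onto the first $r$ coordinates, and put $Q=I-P$. The method receives a fixed orthogonal projection $\widehat P$ of rank $r$ with $\|\widehat P-P\|\le\delta$. With $\widehat Q=I-\widehat P$, its iterates are
$$w_t=-\sum_{i<t}\big(a_{t,i}\widehat P+b_{t,i}\widehat Q\big)g_i,\qquad 0\le t\le k,\tag{1}$$
where $g_i$ is the average gradient at $w_i$ on $B_i$ fresh samples.

This class contains the recursion analyzed in [1, Section 7] under every predetermined schedule. It also allows any number of timescales, different decay rates on the two blocks, weight decay and iterate averaging. It contains Algorithm 1 with $A=\eta(I+\chi\widehat Q)$, because the span of $\widehat P$ and $\widehat Q$ is closed under multiplication.

Define
$$\mathcal E^\star(N,k,\delta)=\inf_{\text{methods}}\ \sup_{d>r,\ H,\ w^\star,\ \widehat P}\ \mathbb E\,\mathcal E(w_k),$$
where the supremum is subject to Assumption 5.1 and $\|\widehat P-P\|\le\delta$.

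### 5.2 Theoretical Results

For $1\le k\le N$ and $0\le\delta\le1$, put
$$T=\min\Big\{N^{\frac{\nu}{1+s\nu}},\ k^4,\ N^2k^{(2-4/\nu)_+},\ k^2/\delta^2\Big\},\tag{2}$$
omitting the last term when $\delta=0$.

**Theorem 5.2 (Limit of Flat-Direction Acceleration).** In the setting of Section 5.1,
$$\mathcal E^\star(N,k,\delta)\gtrsim T^{-s}.$$

**Theorem 5.3 (Attainment by Multiscale Momentum).** In the same setting,
$$\mathcal E^\star(N,k,\delta)\lesssim T^{-s}\log^{4+26s}(2N).$$
Algorithm 1 attains this bound, except in degenerate cases where the output $w=0$ already does.

**Remark 5.4 (The hard errors ignore the target).** The projections used for Theorem 5.2 tilt all sharp directions by one common angle toward directions of vanishing curvature. They do not depend on $w^\star$.

The next two corollaries follow by substitution in (2).

**Corollary 5.5 (One Sample per Step).** Let $N=k$, $\nu>2$ and $\delta=k^{-\alpha}$, where $\alpha\ge0$ and $\alpha=\infty$ denotes an exact projection. Then
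$$\mathcal E^\star=\widetilde\Theta\Big(k^{-s\min\left\{\frac{\nu}{1+s\nu},\ 4-\frac4\nu,\ 2+2\alpha\right\}}\Big).$$
With an exact projection, the statistical rate $k^{-s\nu/(1+s\nu)}$ is attainable up to logarithms if and only if
$$s\ge\frac{(\nu-2)^2}{4\nu(\nu-1)}.$$
Below this threshold, the exponent of the exact projection is retained if and only if $\alpha\ge1-2/\nu$.

**Corollary 5.6 (Constant Projection Error).** For fixed $\delta>0$, with constants allowed to depend on $\delta$,
$$\mathcal E^\star=\widetilde\Theta\big(N^{-s\nu/(1+s\nu)}+k^{-2s}\big).$$
This rate is attained without using the projection.

The last sentence is the case $\delta=1$ of Theorem 5.3, whose proof then takes $\chi=0$.

For example, let $\nu=4$, $s=1/20$ and $N=k$. The effective times, up to logarithms, are as follows.

| Setting | Effective time |
|---|---|
| Tuned constant learning rate of [1], fixed $r$ | $k^{20/21}$ |
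| Best linear method, no projection or constant error | $k^2$ |
| Best linear method, error $k^{-1/4}$ | $k^{5/2}$ |
| Best linear method, error at most $k^{-1/2}$ | $k^3$ |
| Statistical limit | $k^{10/3}$ |

Closing the remaining gap with linear methods requires more than one split. An *$L$-band method* partitions the indices into $L$ consecutive intervals, with exact projections $\Pi_1,\dots,\Pi_L$. It follows (1) with predetermined coefficient matrices $\sum_l c^{(l)}_{t,i}\Pi_l$.

**Theorem 5.7 (Several Exact Bands).** Fix $L\ge1$, and let $\nu>2$ and $N=k$. The best worst-case risk of $L$-band methods under Assumption 5.1 is
$$\widetilde\Theta\Big(k^{-s\min\left\{\frac{\nu}{1+s\nu},\ \theta_L\right\}}\Big),\qquad \theta_L=\nu\Big(1-\big(1-\tfrac2\nu\big)^L\Big).$$

## 6 Conclusion and Discussion

Formula (2) gives the worst-case value of a sharp/flat split for linear methods in power-law regression. An accurate split can change the exponent of the risk. An error $\delta$ caps the gain in effective time at order $\delta^{-2}$, however the momentum is designed. Algorithm 1 uses the same timescales on both blocks, so giving the flat block its own timescales can improve on it by at most logarithmic factors.

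The results have several limits. They do not cover nonlinear updates such as Muon's normalization or the sphere constraint of [1], or coefficients tuned to the exact eigenvalues. The upper bound needs a projection independent of the training samples, and we do not claim that two buffers attain it. The errors of a particular subspace estimator may be less harmful than the worst case. The optimal rate for three or more inexact bands remains open.

## Appendix A Proof of the Lower Bounds

**Notations.** Fix a method and put $u_t=w_t-w^\star$. Let $\varepsilon$ be the supremum of $\mathbb E\|u_k\|_H^2$ over admissible instances and projections. We may assume $\varepsilon<\infty$. The dimension $d$ is taken as large as needed.

**Lemma A.1 (Statistical limit).** $\varepsilon\gtrsim N^{-s\nu/(1+s\nu)}$.

*Proof.* This is Assouad's argument. Take $\widehat P=P$, $\lambda_j=j^{-\nu}$ and $\sqrt{\lambda_j}\,w_j^\star=\pm j^{-(1+s\nu)/2}$, with independent uniform signs. Flipping sign $j$ changes the law of $N$ samples by Kullback–Leibler divergence $2Nj^{-1-s\nu}/\sigma^2$. This is at most $1/2$ for $j\ge j_0:=\lceil(4N/\sigma^2)^{1/(1+s\nu)}\rceil$. By Pinsker's inequality, any estimator misses such a sign with probability at least $1/4$. Hence $\varepsilon\ge\frac14\sum_{j_0\le j<2j_0}j^{-1-s\nu}$. ∎

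Define $J>0$ by
$$J^{-s\nu}=2^{5+s\nu}\varepsilon .$$
Theorem 5.2 is the statement $J^\nu\lesssim T$.

**Plateau instances.** For real $h\ge1$, put $n=\lfloor h\rfloor$. Let $\lambda_j=h^{-\nu}$ on the *plateau* $n\le j<2n$, and $\lambda_j=j^{-\nu}$ elsewhere. Let $\lambda_j|w_j^\star|^2=j^{-1-s\nu}$ for all $j$. The eigenvalues are nonincreasing and $j/h\in[1/2,2]$ on the plateau, so Assumption 5.1 holds. If $\Pi$ projects onto the plateau, then
$$\|\Pi w^\star\|_H^2\ge n(2n)^{-1-s\nu}\ge16\varepsilon\qquad\text{whenever } h\le J.\tag{3}$$

**Lemma A.2 (Sampling noise limits the degree).** Suppose that, with exact projections, the coefficient matrices act as scalars $c_{t,i}$ on the coordinates $r_-<j\le r_+$, where $r_+=\infty$ is allowed. Put $n_0=r_-+1$. Define $p(X_0,\dots,X_{k-1})=v_k$ by the recursion
$$v_t=1-\sum_{i<t}c_{t,i}X_iv_i .$$
Then:

1. $|p(\lambda,\dots,\lambda)|\le1/4$ whenever $\lambda=h^{-\nu}$ with $n_0\le h\le\min\{J,r_+/2\}$.
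2. $\min\{J,r_+\}^\nu\lesssim n_0^\nu\big(1+\min\{k,N/n_0\}\big)^2$.

*Proof.* If the range of $h$ is empty, both claims are trivial. Otherwise take the plateau instance for an $h$ in this range. Its plateau lies in $(r_-,r_+]$. The polynomial $p$ is affine in each variable, and $p(0)=1$.

*Step 1: isolate the plateau.* Let $\mathcal G$ be generated by the plateau coordinates of all sampled features. Let $W_i$ be the empirical second-moment matrix of these coordinates in batch $i$. Given $\mathcal G$, the other coordinates and the label noise of batch $i$ are centered and independent of $u_i$. So $\bar u_t=\Pi\,\mathbb E[u_t\mid\mathcal G]$ satisfies
$$\bar u_t=\bar u_0-\sum_{i<t}c_{t,i}W_i\bar u_i .$$
Jensen's inequality and (3) give $\mathbb E\|\bar u_k\|^2\le\|\bar u_0\|^2/16$.

*Step 2: compute the second moment.* Write $W_i=\lambda I+Z_i$. The matrices $Z_i$ are symmetric, independent and centered. Gaussian fourth moments give $\mathbb EZ_i^2=\lambda^2(n+1)B_i^{-1}I$.

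For $S\subseteq\{0,\dots,k-1\}$, let $Z_S$ be the product of the $Z_i$, $i\in S$, with later indices on the left. Let $p_S$ be the mixed partial derivative of $p$ in the variables $S$, evaluated at $(\lambda,\dots,\lambda)$. Expanding the recursion gives $\bar u_k=\sum_Sp_SZ_S\bar u_0$.

If $S\ne S'$, then $\langle Z_S\bar u_0,Z_{S'}\bar u_0\rangle$ is linear in some $Z_i$, so it has mean zero. For $S=S'$, take expectations one factor at a time, starting from the left. Since $n+1\ge n_0$, we obtain
$$\sum_Sp_S^2\prod_{i\in S}\frac{\lambda^2n_0}{B_i}\le\frac{\mathbb E\|\bar u_k\|^2}{\|\bar u_0\|^2}\le\frac1{16}.\tag{4}$$
The term $S=\varnothing$ proves the first claim.

*Step 3: replace the matrices by coins.* Let $\iota_i$ be independent Bernoulli variables with means $\pi_i=B_i/(B_i+n_0)$, and put $X_i=\lambda\iota_i/\pi_i$. Then $X_i$ has mean $\lambda$ and variance $\lambda^2n_0/B_i$. By the same expansion, $\mathbb E\,p(X)^2$ equals the left side of (4).

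Put $D=2\sum_i\pi_i\le2\min\{k,N/n_0\}$ and
$$\tilde q(\lambda)=\mathbb E\Big[p(X)\,\mathbf 1\Big\{\sum_i\iota_i\le D\Big\}\Big].$$
The law of the coins does not depend on $\lambda$. On the indicated event, at most $D$ arguments of $p$ are nonzero. Thus $\tilde q$ is a polynomial of degree at most $D$.

Markov's inequality gives $\tilde q(0)\ge1/2$. Cauchy–Schwarz and (4) give $|\tilde q|\le1/4$ on $[\min\{J,r_+/2\}^{-\nu},\,n_0^{-\nu}]$. Lemma C.1(2) proves the second claim. ∎

**Lemma A.3 (Leakage limits the degree).** If $\delta>0$, $r\ge8$ and $J>2(r+1)$, then
$$J^\nu\lesssim r^\nu+k^2/\delta^2 .$$

*Proof.* Define $F(x,y)=v_k$ by
$$v_t=1-\sum_{i<t}(a_{t,i}x+b_{t,i}y)v_i .$$
This polynomial has total degree at most $k$. Put $q(y)=F(0,y)$. Lemma A.2(1), applied to the flat block, gives
$$q(0)=1,\qquad |q|\le\tfrac14\ \text{ on }[J^{-\nu},(r+1)^{-\nu}].\tag{5}$$

*Step 1: tilt the sharp block.* Put $\lambda_*=(r/2)^{-\nu}\le1/4$. Fix $\lambda\in[\lambda_*,1]$ and $\vartheta\in[0,\delta^2]$. Take the plateau instance with $h=\lambda^{-1/\nu}\le r/2$, whose plateau is inside the sharp block. With $j'=d+1-j$, let $\widehat P$ project onto the span of
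$$\sqrt{1-\vartheta}\,e_j+\sqrt\vartheta\,e_{j'},\qquad 1\le j\le r .$$
Then $\|\widehat P-P\|=\sqrt\vartheta\le\delta$.

The mean iterates follow (1) with exact gradients, and these dynamics decouple over the planes $\operatorname{span}(e_j,e_{j'})$. Let $d\to\infty$. The coefficients of the method stay fixed, while $\lambda_{j'}\to0$ and $\lambda_{j'}w^\star_{j'}\to0$. By induction on $t$, the mean iterates stay bounded in each plane, and the $e_{j'}$ component of each mean gradient tends to zero.

Since $e_j^\top\widehat Pe_j=1-\vartheta$ and $e_j^\top\widehat Qe_j=\vartheta$, every plateau coordinate satisfies
$$\mathbb E\,u_{k,j}\to F\big((1-\vartheta)\lambda,\vartheta\lambda\big)\,u_{0,j}.$$
Jensen's inequality and (3) give
$$\big|F\big((1-\vartheta)\lambda,\vartheta\lambda\big)\big|\le\tfrac14\qquad(\lambda_*\le\lambda\le1,\ \ 0\le\vartheta\le\delta^2).\tag{6}$$

*Step 2: bound $q$ in the complex plane.* Put $\widetilde F(\alpha,\beta)=F(\alpha+(1-\delta^2)\beta,\ \delta^2\beta)$. Apply (6) with $\lambda=\alpha+\beta$ and $\vartheta=\delta^2\beta/\lambda$. This gives $|\widetilde F|\le1/4$ on the square $[\lambda_*,1/2]^2$. Lemma C.1(1), applied to each variable in turn, shows that for complex $\alpha,\beta$,
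$$|\widetilde F(\alpha,\beta)|\le\tfrac14\exp\Big(3k\sqrt{2(\lambda_*+|\alpha|)}+3k\sqrt{2(\lambda_*+|\beta|)}\Big).$$
Now $q(y)=\widetilde F\big(-(1-\delta^2)y/\delta^2,\ y/\delta^2\big)$, and $6\sqrt6<15$. Therefore
$$|q(y)|\le\tfrac14\exp\big(15k\sqrt{\lambda_*}/\delta\big)\qquad\text{for complex }|y|\le2\lambda_* .$$

*Step 3: truncate.* Let $q_D$ be the Taylor polynomial of $q$ at zero of degree $D=\lceil22k\sqrt{\lambda_*}/\delta\rceil$. By Cauchy's estimates, on $[0,\lambda_*]$,
$$|q-q_D|\le\tfrac14\,2^{-D}\exp\big(15k\sqrt{\lambda_*}/\delta\big)\le\tfrac14 .$$
So $q_D(0)=1$, and $|q_D|\le1/2$ on the interval in (5). Lemma C.1(2) gives $J^\nu\lesssim r^\nu(1+D^2)\lesssim r^\nu+k^2/\delta^2$. ∎

**Proof of Theorem 5.2.** We show that $J^\nu$ is at most a constant times each term of (2). Lemma A.1 handles the first term. Each of the other three is at least $k^2$.

Lemma A.2 on the sharp block gives $\min\{J,r\}^\nu\lesssim k^2$. If $J\le2(r+1)$, it follows that $J^\nu\lesssim k^2$, and we are done.

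Otherwise $(r+1)^\nu\lesssim k^2$, and Lemma A.2 on the flat block gives
$$J^\nu\lesssim(r+1)^\nu\Big(1+\min\Big\{k,\frac N{r+1}\Big\}\Big)^2.\tag{7}$$
This implies $J^\nu\lesssim k^4$. For $\nu>2$, it also implies
$$J^\nu\lesssim k^2+N^2(r+1)^{\nu-2}\lesssim N^2k^{2-4/\nu}.$$
For $\nu\le2$, the third term of (2) is $N^2$, which is at least the first term.

Finally, let $\delta>0$. If $r<8$, then (7) gives $J^\nu\lesssim k^2$. If $r\ge8$, then Lemma A.3 gives $J^\nu\lesssim k^2/\delta^2$. ∎

**Proof of the lower bound in Theorem 5.7.** Let the bands be $(r_{l-1},r_l]$, with $r_0=0$ and $r_L=\infty$. The exponents increase with $l$ and satisfy $\theta_0=0$ and $\theta_l=2+(1-2/\nu)\theta_{l-1}$. We show by induction that $\min\{J,r_l\}^\nu\lesssim k^{\theta_l}$.

The case $l=0$ is trivial, and so is the inductive step when $J\le r_{l-1}$. Otherwise $n_0=r_{l-1}+1$ satisfies $n_0^\nu\lesssim k^{\theta_{l-1}}$. Lemma A.2 then gives
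$$\min\{J,r_l\}^\nu\lesssim n_0^\nu+k^2n_0^{\nu-2}\lesssim k^{\theta_l}.$$
Take $l=L$ and combine with Lemma A.1. ∎

## Appendix B Proof of the Upper Bounds

**Notations.** We use the parameters of Algorithm 1, and put $\gamma=\Lambda^{-13}$ and $\beta_i=1-2^{-i}$. The transfer function of a round is
$$G(\zeta)=\sum_{i=1}^\ell G_i(\zeta),\qquad G_i(\zeta)=\frac{\zeta}{(1-\zeta)(1-\beta_i\zeta)} .$$

**Lemma B.1 (Damping at every frequency).** Let $0\le\lambda\le1/(16\ell)$, $|\zeta|\le z$ and $\omega=|1-\zeta|$. Then
$$|G(\zeta)|\le\frac{2\ell}{\omega^2},\qquad |1+\lambda G(\zeta)|\ge\frac1{1440}\max\Big\{\frac1\ell,\frac\lambda{\omega^2}\Big\}.$$

*Proof.* We have $\omega\le|1-\beta_i\zeta|+(1-\beta_i)\le2|1-\beta_i\zeta|$, which gives the first bound. If $\lambda/\omega^2\le1/(4\ell)$, then $|1+\lambda G|\ge1/2$, and the second bound follows.

Otherwise $2^{-\ell}\le\omega<1/2$, and so $\operatorname{Re}\zeta>1/2$. Choose $1\le i\le\ell$ with $\omega\le2^{-i}\le2\omega$. Then $|1-\beta_i\zeta|\le3\omega$, so $|G_i|\ge1/(6\omega^2)$. By symmetry, assume $b=\operatorname{Im}\zeta\ge0$.

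- Suppose $b\ge\omega/10$. Since $1/G_j=1/\zeta+\beta_j\zeta-1-\beta_j$, every $j$ satisfies
$$\operatorname{Im}G_j=|G_j|^2\,b\,(|\zeta|^{-2}-\beta_j)\ge|G_j|^2\,b\,2^{-j}\ge0 .$$
The term $j=i$ gives $\operatorname{Im}G\ge1/(360\omega^2)$.

- Suppose $b<\omega/10$. The numbers $\zeta$, $1-\zeta$ and $1-\beta_j\zeta$ have positive real parts. The sines of their arguments are at most $1/10$, $1/10$ and $1/5$ in absolute value. Hence $|\arg G_j|\le\pi/5$ for every $j$, and $\operatorname{Re}G\ge|G_i|/2\ge1/(12\omega^2)$.

In both cases $|1+\lambda G|\ge\lambda/(360\omega^2)\ge1/(1440\ell)$. ∎

The next proposition covers both upper bounds.

**Proposition B.2 (Risk of Algorithm 1).** Let $N$ exceed a sufficiently large constant. Let $1=J_0\le J_1\le\dots\le J_L\le N^{1/(1+s\nu)}$ satisfy, for $1\le l\le L$,
$$\Big(\frac{J_l}{J_{l-1}}\Big)^\nu\le\gamma k^2,\qquad\text{and, if }\nu>2,\qquad\Big(\frac{J_l}{J_{l-1}}\Big)^\nu\le\frac{\gamma N^2}{J_{l-1}^2}.\tag{8}$$
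Cut the indices into $L$ bands after $\lfloor J_1\rfloor,\dots,\lfloor J_{L-1}\rfloor$, and put
$$\bar A=72c_0K^{-2}\sum_lJ_l^\nu\,\Pi_l .$$
If $\bar A/3\preceq A\preceq3\bar A$ and $\mu=J_L^{-\nu}$, then under Assumption 5.1 the output of Algorithm 1 satisfies
$$\mathbb E\,\mathcal E(w)\lesssim\Lambda^4J_L^{-s\nu}.$$

*Proof.* By (8), $k\ge\Lambda^{13/2}$. Hence $K\ge2$, $\ell\le\Lambda$, $K\asymp k/\Lambda^2$ and $KB\asymp N/\Lambda^2$. Define
$$H_\mu=H+\mu I,\qquad R=HH_\mu^{-1},\qquad M=H_\mu^{1/2}AH_\mu^{1/2},\qquad \bar M=\bar AH_\mu .$$
The matrices $R$ and $\bar M$ are diagonal. We have $\bar M/3\preceq M\preceq3\bar M$ and $\operatorname{tr}R\lesssim J_L$.

*Step 1: spectral estimates.* An index $j$ in band $l$ satisfies $c_0^{-1}J_l^{-\nu}\le\lambda_j+\mu\lesssim J_{l-1}^{-\nu}$. So $72K^{-2}\le\bar M_{jj}\lesssim\gamma k^2/K^2\lesssim\Lambda^{-9}$. For large $N$, this gives
$$24K^{-2}I\preceq M\preceq\frac1{16\ell}I .\tag{9}$$

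Next we bound $\operatorname{tr}(\bar M^{1/2}R)$. An index $j>J_L$ contributes $O(K^{-1}(J_L/j)^\nu)$, for a total of $O(J_L/K)$. An index $j\le J_L$ in band $l$ contributes $O(K^{-1}(J_l/j)^{\nu/2})$. For $\nu\le2$, these latter terms sum to $O(\Lambda J_L/K)$. For $\nu>2$, their sum over band $l$ is
$$O\big(K^{-1}J_{l-1}(J_l/J_{l-1})^{\nu/2}\big)=O(\sqrt\gamma\,N/K),$$
by (8). For large $N$ we have $\Lambda J_L\le\sqrt\gamma N$. The square root is operator monotone (Lemma C.2), so
$$\operatorname{tr}(M^{1/2}R)\lesssim\sqrt\gamma\,N/K\lesssim\Lambda^{-9/2}B .\tag{10}$$

*Step 2: stability of one round.* Condition on everything before the round. Put $u^{\rm a}=w^{\rm a}-w^\star$. The regularized population gradient vanishes at
$$w^\mu=w^\star+\mu H_\mu^{-1}u^{\rm a}.$$
Put $x_t=H_\mu^{1/2}(w_t-w^\mu)$. Then $g_t+\mu(w_t-w^{\rm a})=H_\mu^{1/2}(x_t+\xi_t)$, where the $\xi_t$ are martingale differences.

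At error $u$, a single-sample gradient has covariance
$$Huu^\top H+(\|u\|_H^2+\sigma^2)H\preceq(2\|u\|_H^2+\sigma^2)H ,$$
by the Gaussian fourth-moment formula. Also $\|w_t-w^\star\|_H\le\|x_t\|+\|u^{\rm a}\|_H$. With $V=4\|u^{\rm a}\|_H^2+\sigma^2$, it follows that
$$\operatorname{Cov}(\xi_t\mid\text{past})\preceq B^{-1}\big(4\|x_t\|^2+V\big)R .\tag{11}$$

For the analysis, continue the round forever with fresh samples. Let $x(\zeta)=\sum_tx_t\zeta^t$ and $\xi(\zeta)=\sum_t\xi_t\zeta^t$. The recursion gives the formal identity
$$x(\zeta)=\frac{(I+G(\zeta)M)^{-1}x_0}{1-\zeta}-h(\zeta)\xi(\zeta),\qquad h=GM(I+GM)^{-1}.\tag{12}$$
Let $y_t$ and $h_t$ be the Taylor coefficients of the first term and of $h$. Since $G(0)=0$, we have $x_t=y_t-\sum_{i<t}h_{t-i}\xi_i$.

By (9) and Lemma B.1, both generating functions are analytic on $|\zeta|\le z$. At an eigenvalue $\lambda$ of $M$,
$$|1+\lambda G|^{-1}\lesssim\ell,\qquad\Big|\frac{\lambda G}{1+\lambda G}\Big|\lesssim\ell^2\min\{1,\lambda/\omega^2\}.$$
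On the circle $\zeta=ze^{\mathrm i\varphi}$, $|\varphi|\le\pi$, we have $\omega^2\asymp K^{-2}+\varphi^2$. Hence $\int\omega^{-2}\,d\varphi\lesssim K$ and $\int\min\{1,\lambda/\omega^2\}^2\,d\varphi\lesssim\sqrt\lambda$. Parseval's identity and (10) give, for large $N$,
$$\sum_tz^{2t}\|y_t\|^2\le C\ell^2K\|x_0\|^2,\qquad\sum_tz^{2t}\operatorname{tr}(h_t^2R)\le C\ell^4\operatorname{tr}(M^{1/2}R)\le\frac B8 .$$

Let $S_m=\sum_{t\le m}z^{2t}\,\mathbb E\|x_t\|^2$, which is finite. Orthogonality of martingale differences, (11) and $\sum_tz^{2t}\le K$ give
$$S_m\le C\ell^2K\|x_0\|^2+\tfrac18(4S_m+KV).$$
Therefore
$$S_\infty\lesssim\ell^2K\big(\|x_0\|^2+V\big).\tag{13}$$

*Step 3: the output of a round.* Since $\rho=z^2<z$, the bounds (11) and (13) show that the series in (12) converge absolutely in $L^2$ at $\zeta=\rho$. Thus
$$(1-\rho)x(\rho)=(I+G(\rho)M)^{-1}x_0-(1-\rho)h(\rho)\xi(\rho).$$

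We have $G(\rho)\ge G_\ell(\rho)\ge K^2/24$. By (9), the first term has norm at most $\|x_0\|/2$. Since $\|h(\rho)\|\le1$ and $1-\rho\le2/K$, the second term has mean square at most
$$\frac{4\operatorname{tr}R}{K^2B}\,(4S_\infty+KV)\lesssim\frac{\Lambda^4J_L}N\big(\|x_0\|^2+V\big).$$

In these coordinates, the actual output $x_{\rm out}$ differs from $(1-\rho)x(\rho)$ by
$$\rho^nx_n-(1-\rho)\sum_{t\ge n}\rho^tx_t .$$
Because $\|\rho^tx_t\|_{L^2}\le z^t\sqrt{S_\infty}$, this difference has $L^2$ norm at most $3z^n\sqrt{S_\infty}\le3\sqrt{S_\infty}/N$.

Put $\Delta=C\Lambda^2\sqrt{J_L/N}$ with a sufficiently large constant $C\ge1$. We have shown
$$\|x_{\rm out}\|_{L^2}\le\tfrac12\|x_0\|+\Delta\big(1+\|u^{\rm a}\|_H+\|x_0\|\big).\tag{14}$$
For large $N$, $\Delta\le1/5$.

*Step 4: epochs.* At the start of an epoch, $x_0=H_\mu^{-1/2}Hu^{\rm a}$, so $\|x_0\|\le\|u^{\rm a}\|_H$. Apply (14) to the $\Lambda$ rounds, conditionally on the anchor, and use $0.7^\Lambda\le N^{-1/2}\le\Delta$. The error after the epoch is then $\mu H_\mu^{-1}u^{\rm a}+e$, where
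$$\big(\mathbb E\|e\|_H^2\big)^{1/2}\lesssim\Delta\big(1+\|u^{\rm a}\|_H\big).$$

The map $\mu H_\mu^{-1}$ is a contraction in $\|\cdot\|_H$, the number of epochs is constant, and $\|w^\star\|_H\lesssim1$. Hence
$$\mathbb E\,\mathcal E(w)\lesssim\Delta^2+\sum_jj^{-1-s\nu}\min\{1,j/J_L\}^{2\lceil s\rceil\nu}\lesssim\frac{\Lambda^4J_L}N+J_L^{-s\nu}.$$
Finally, $J_L/N\le J_L^{-s\nu}$. ∎

**Proof of Theorem 5.3.** The output $w=0$ has risk $O(1)$. This suffices if $N$ is bounded. It also suffices if $\gamma\min\{k^2,T\}<1$, because $T\le k^4$ then gives $T\le\gamma^{-2}=\Lambda^{26}$.

Otherwise take $L=2$ and
$$J_1^\nu=\gamma\min\{k^2,T\},\qquad\kappa=\max\{1,\gamma T/k^2\},\qquad J_2^\nu=\kappa J_1^\nu,\qquad r=\lfloor J_1\rfloor .$$
Then $\gamma^2T\le J_2^\nu\le T$, so $J_2\le N^{1/(1+s\nu)}$.

We check (8). For $l=1$, it follows from $J_1^\nu\le\gamma k^2\le\gamma N^2$. For $l=2$, the bounds $T\le k^4$ and $\gamma k^2\ge1$ give $\kappa\le\gamma k^2$. If $\nu>2$ and $\kappa=1$, then $\kappa J_1^2\le J_1^\nu\le\gamma N^2$. If $\nu>2$ and $\kappa>1$, then (2) gives $\kappa J_1^2\le\gamma Tk^{4/\nu-2}\le\gamma N^2$.

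It remains to handle the projection error. For every $v$,
$$\|\widehat Qv\|\le\delta\|Pv\|+\|Qv\|,$$
so $\widehat Q\preceq2\delta^2P+2Q$. By (2), $\kappa\delta^2\le1$. Hence
$$\widehat P+\kappa\widehat Q\preceq I+\kappa\widehat Q\preceq3(P+\kappa Q).$$
The same inequality holds with the two pairs of projections exchanged.

Proposition B.2 therefore applies to $A=\eta(I+\chi\widehat Q)$ with $\eta=72c_0J_1^\nu/K^2$ and $\chi=\kappa-1$. The risk is $O(\Lambda^4\gamma^{-2s}T^{-s})$. ∎

**Proof of the upper bound in Theorem 5.7.** We may assume that $k$ is large. Put $J_0=1$ and
$$J_l^\nu=\min\big\{k^{\nu/(1+s\nu)},\ \gamma k^2J_{l-1}^{\nu-2}\big\}.$$
Since $J_{l-1}^2\le k^{2/(1+s\nu)}\le\gamma k^2$, this sequence is nondecreasing. It satisfies (8) with $N=k$. By induction,
$$J_l^\nu\ge\min\big\{k^{\nu/(1+s\nu)},\ \gamma^lk^{\theta_l}\big\}.$$
Apply Proposition B.2 with $A=\bar A$, for which Algorithm 1 is an $L$-band method. ∎

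## Appendix C Useful Lemmas

**Lemma C.1 (Growth of polynomials).** Let $q$ be a complex polynomial of degree at most $D$, and let $0<\alpha\le\beta$.

1. If $\alpha\le\beta/2$, then for every $\zeta\in\mathbb C$,
$$|q(\zeta)|\le\exp\Big(3D\sqrt{(\alpha+|\zeta|)/\beta}\Big)\max_{[\alpha,\beta]}|q| .$$
2. If $q(0)\ne0$ and $|q|\le|q(0)|/2$ on $[\alpha,\beta]$, then $\beta/\alpha\le2+19D^2$.

*Proof.* Put $v=1+2(\alpha-\zeta)/(\beta-\alpha)$. The Bernstein–Walsh inequality for an interval [17, Section 5.5] states that
$$|q(\zeta)|\le\big|v+\sqrt{v^2-1}\big|^D\max_{[\alpha,\beta]}|q|,$$
with the branch of the square root that makes the modulus at least one. With $t=|v-1|\le4(\alpha+|\zeta|)/\beta$, this modulus is at most
$$1+t+\sqrt{2t+t^2}=e^{\operatorname{arcosh}(1+t)}\le e^{\sqrt{2t}}.$$
This proves the first claim.

For the second, either $\beta/\alpha<2$, or the first claim at $\zeta=0$ gives $\log2\le3D\sqrt{\alpha/\beta}$. ∎

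**Lemma C.2 (Operator monotonicity of the square root [18, Chapter V]).** If $0\preceq X\preceq Y$, then $X^{1/2}\preceq Y^{1/2}$.
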